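# Where Implicit Natural Gradient Optimization Can Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

The INGO framework of Lyu and Tsang minimizes a black-box function by sampled natural gradient steps in the natural parameters of an exponential family. We determine its limits on every finite exponential family. Call a point of the support *regular* if, in the basis formed by its neighbours, every coordinate of every support point is either zero or at least one. We prove that a point is stable exactly when it is regular and better than its neighbours, for every step size and batch size. With a random start and arbitrarily small noise in the function values or step sizes, almost every run either converges to such a point or oscillates forever between different point masses. Consequently, among families with binary sufficient statistics, products of categorical distributions are the only ones on which the method always converges. On an Ising family with two adjacent interactions it almost surely fails to converge, even for a linear objective and an unbiased natural gradient estimate.

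## 1 Introduction

Let $f$ be a function on a finite set that can only be evaluated pointwise. One way to minimize it is to keep a sampling distribution from an exponential family and follow an estimated natural gradient of the expected value of $f$ [7, 12]. The INGO method of Lyu and Tsang [6] takes this step in the natural parameters, using the identity between the natural gradient and the gradient in the mean parameters [13].

Their framework allows any exponential family. Their convergence theorems concern Gaussians, and their discrete algorithms sample the coordinates independently. The discrete counterpart of their full covariance matrix would be an Ising model. We ask: **on which finite exponential families does the update converge, and to which points?**

With exact gradients, the geometry of the family is no obstacle on linear objectives. A finite exponential family is a log-linear policy, and exact natural policy gradient optimizes a linear reward for any features [1]. Mei et al. [10] give a necessary and sufficient condition for general rewards, again for a deterministic update.

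With a fixed number of samples per step, the closest results concern the full probability simplex. Chung et al. [3] and Mei et al. [8] showed that, without a suitable baseline, sampled natural gradient can commit to a wrong action. They traced this to steps of size one over the sampling probability. Mei et al. [9] proved that the value baseline restores almost sure convergence. For log-linear policies, Lin et al. [5] give sufficient conditions on the features for the sampled *ordinary* gradient to converge at any constant step size. We know of no characterization for the sampled natural gradient with general features.

We find a new obstruction, which comes from the shape of the support and persists with a batch baseline. The results are as follows.

- We give a necessary and sufficient condition for a point to be stable, valid for every finite exponential family (Theorem 1).
- Under a mild randomness assumption, we prove that no other limit occurs. Every other run becomes nearly certain of two different points, infinitely often (Theorem 2). This is the main result.
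- We classify the families with binary statistics on which the method always converges (Theorem 3). Ising models, fixed-size subsets and permutation matrices admit no limit at all (Corollary 1).

## 2 Notation and Symbols

The support $X\subset\mathbb R^D$ is finite and affinely spans $\mathbb R^D$, with $D\ge1$. Each point is identified with its sufficient statistic. Let $p_\eta(x)\propto e^{\eta\cdot x}$, with mean $m$ and covariance $F$. Thus $F$ is the Fisher information matrix. We write $p_t=p_{\eta_t}$, and $\delta_v$ for the point mass at $v$.

The objective $f:X\to\mathbb R$ takes distinct values, and $\gamma$ is the smallest gap between them. Positive constants $c,C$ may depend on $X$, $f$ and the settings of the algorithm, but not on $\eta$. The symbol $\asymp$ means equality up to such constants.

## 3 Implicit Natural Gradient on a Finite Family

### 3.1 Update Rule

At iteration $t$, draw $x^1,\dots,x^N$ independently from $p_t$, where $N\ge2$, and observe $f_i=f(x^i)+\xi_i$. Let $\hat\mu$ and $\hat\sigma^2=\frac1N\sum_i(f_i-\hat\mu)^2$ be the batch mean and variance. Since $\nabla_m\log p(x)=F^{-1}(x-m)$, the update is

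$$\eta_{t+1}=\eta_t-\beta_t\sum_{i=1}^N w_i\,F^{-1}(x^i-m).\tag{1}$$

We treat two choices of weights.

- **Standardized:** $w_i=(f_i-\hat\mu)/(N\hat\sigma)$, with $w=0$ if $\hat\sigma=0$. For Bernoulli and categorical coordinates, this is the discrete algorithm of [6].
- **Centered:** $w_i=(f_i-\hat\mu)/(N-1)$. The sum in (1) is then an unbiased estimate of the natural gradient.

The step sizes $\beta_t$ are i.i.d. in a compact subinterval of $(0,\infty)$. The errors $\xi_i$ are i.i.d. with $|\xi_i|\le\gamma/3$. Both are drawn independently of everything else. A constant step size and exact function values are allowed.

### 3.2 Regular Points

**Definition.** A point $v\in X$ is *regular* if there are $r_1,\dots,r_D\in X$ such that the vectors $r_i-v$ form a basis and every $x\in X$ satisfies

$$x-v=\sum_{i=1}^D c_i(x)\,(r_i-v),\qquad c_i(x)\in\{0\}\cup[1,\infty).$$

The $r_i$ are the *neighbours* of $v$. If also $f(v)<f(r_i)$ for all $i$, then $v$ is a *regular local minimum*.

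A regular point is a simple vertex of $\operatorname{conv}X$, meaning that it lies on exactly $D$ edges. Its neighbours are the nearest support points on those edges. The converse fails: in

$$X_0=\{(0,0),(3,0),(0,3),(1,1)\}$$

the origin is a simple vertex but is not regular.

We call $X$ a *product of simplices* if it is affinely equivalent to the vertex set of one. The family then consists of independent categorical variables. Every point is regular, and its neighbours are obtained by changing one variable.

## 4 Convergence and Oscillation

**Local case.** Call a vertex $v$ of $\operatorname{conv}X$ *stable* if the probability that $v$ remains the unique mode of $p_t$ for all $t$ tends to one as $p_0(v)\to1$.

**Theorem 1.** *A vertex $v$ is stable if and only if it is a regular local minimum. In that case $\Pr(p_t\to\delta_v)\to1$ as $p_0(v)\to1$.*

**Remark:** Informally, the obstruction is this. Suppose four rare points satisfy $y_1+y_3=y_2+y_4$, and $y_3$ is much the rarest. A poor value at $y_1$ lowers its log-probability by an amount of order $1/p(y_1)$. The natural gradient protects $y_2$ and $y_4$, so it raises the log-probability of $y_3$ by about the same amount. The mass can thus jump to a point that was not sampled.

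**Global case.** Instability does not exclude convergence, since a run could approach $v$ along a favourable route. To exclude it, we use a little randomness.

**Assumption G.** The initial parameter $\eta_0$ has a density, and at least one of the following holds.

1. The step size has a bounded density.
2. The error $\xi_i$ has a bounded density, and $N\ge4$ if the weights are standardized.

The second case allows a constant step size. In both cases the randomness may be arbitrarily small.

**Theorem 2.** *Under Assumption G, almost surely exactly one of the following occurs.*

1. *$p_t\to\delta_v$ for a regular local minimum $v$.*
2. *There are distinct $x,x'\in X$ with $\limsup_t p_t(x)=\limsup_t p_t(x')=1$.*

**Remark:** Some condition on the start is necessary. Take $X_0$ above, with $f(0,0)<f(1,1)$ and $\eta_0=-(s,s)$ for large $s$. A non-constant batch consists of one copy of $(1,1)$ and $N-1$ copies of the origin, except with conditional probability $O(e^{-s})$. Such a batch keeps $\eta$ on the diagonal by symmetry, and raises $s$ by at least $ce^{2s}$ by Lemma 1. The failure probabilities are summable, so the run converges to the irregular origin with positive probability.

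**Binary statistics.** Kaibel and Wolff [4] proved that a 0/1 polytope all of whose vertices are simple is a product of simplices. This leads to a classification.

**Theorem 3.** *Let $X\subset\{0,1\}^D$.*

1. *If $X$ is a product of simplices, then for every $f$ and every $\eta_0$, $p_t$ converges almost surely to the point mass at a regular local minimum.*
2. *Otherwise there is a nonempty open cone of linear objectives for which, under Assumption G, the second alternative of Theorem 2 holds almost surely.*

**Corollary 1.** *Under Assumption G, the second alternative of Theorem 2 holds almost surely for every $f$ in each of the following families, written in minimal coordinates:*

- *Ising models, with statistics $x_i$ and $x_ix_j$ for the edges $ij$ of a graph that has a vertex of degree at least two;*
- *indicator vectors of $k$-subsets of $\{1,\dots,d\}$, for $2\le k\le d-2$;*
- *$d\times d$ permutation matrices, for $d\ge3$.*

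**Remark:** For $f(x)=a\cdot x$ and centered weights, the conditional mean of each increment of $\eta_t$ is exactly $-(\mathbb E\beta_t)a$. The recursion with these mean increments finds the optimum at a geometric rate. On the families above, the sampled recursion nevertheless puts nearly all its mass on a suboptimal point infinitely often. No fixed step size is small enough to prevent this, and no fixed batch is large enough.

## 5 Conclusions

The possible limits of update (1) are determined by the local geometry of the support. Among families with binary statistics, the product families chosen in [6] are exactly those that always work.

The results are asymptotic. They concern the undamped Fisher matrix and step sizes bounded away from zero. With exact values and a constant step size, Theorem 1 and the first part of Theorem 3 apply, but we have not proved Theorem 2 in that setting.

## A Basic Estimates

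The update is affinely invariant. Fix $v\in X$ and translate so that $v=0$. Put $Y=X\setminus\{0\}$, $n=|Y|$ and $\theta=-\eta$. The *level* of $x\in Y$ is

$$\ell_x=\theta\cdot x=\log\frac{p(v)}{p(x)},$$

and $\lambda=\min_{x\in Y}\ell_x$. Thus $v$ is the unique mode exactly when $\lambda>0$.

The weights sum to zero, so a batch of identical points leaves $\theta$ unchanged. We call the other iterations *steps* and index them by $k$. A prime denotes the value after a step.

A step *probes* $y\in Y$ if its batch consists of one copy of $y$ and $N-1$ copies of $v$. By the bound on the errors, a probe has the form

$$\theta'=\theta+b\Delta,\qquad \Delta=F^{-1}y,\qquad c\le|b|\le C,\tag{2}$$

where $b$ has the sign of $f(y)-f(v)$.

The probability that a batch is non-constant lies between $Np(v)^{N-1}(1-p(v))$ and $N(1-p(v))$. Hence

$$p(v)^{N-1}\frac{p(y)}{1-p(v)}\le\Pr(\text{the step probes }y)\le\frac{p(y)}{1-p(v)}.\tag{3}$$

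For $\lambda>0$, this probability is $\asymp e^{\lambda-\ell_y}$, and the step is a probe with probability $1-O(e^{-\lambda})$.

For a basis $B\subset Y$, let $\sigma_B=\sum_{x\in B}x$. Define probabilities $\pi_B\propto\det(B)^2e^{-\theta\cdot\sigma_B}$. If $y\in B$, let $u_{B,y}$ be the vector dual to $y$ in $B$. Otherwise let $u_{B,y}=0$. Put $G=\sum_{x\in Y}p(x)xx^\top$.

**Lemma 1.** *For all $\theta$ and $y\in Y$,*

$$G^{-1}y=\frac1{p(y)}\sum_B\pi_Bu_{B,y},\qquad F^{-1}=G^{-1}+O\!\left(\frac1{p(v)}\right),\qquad y\cdot F^{-1}y\ge\frac c{1-p(v)}.$$

*Proof.* The first identity is a classical formula for weighted least squares [2]. To obtain it, differentiate the Cauchy–Binet identity $\log\det G=\log\sum_B\det(B)^2\prod_{x\in B}p(x)$ in the vector $y$, keeping the weights fixed.

Summing the identity with weights $p(y)$ shows that $g=G^{-1}m$ is bounded. Cauchy–Schwarz gives $(g\cdot m)^2\le(1-p(v))\,g\cdot Gg$, so $g\cdot m\le1-p(v)$. Since $F=G-mm^\top$, we have $F^{-1}=G^{-1}+gg^\top/(1-g\cdot m)$. This proves the second claim. The third follows from $F\preceq G\preceq C(1-p(v))I$. ∎

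**Lemma 2.** *For every $\varepsilon>0$ there are $R,q>0$ with the following property. From any $\eta$, with probability at least $q$, the run reaches within $R$ iterations a parameter $\eta'$ with $\|\eta'-\eta\|\le R$ and $\max_xp_{\eta'}(x)>1-\varepsilon$.*

*Proof.* Let $H_j$ be the same assertion with the target "at most $j$ points have probability at least $\varepsilon$". Then $H_{n+1}$ is trivial, and $H_1$ implies the lemma. We deduce $H_{j-1}$ from $H_j$, for $j\ge2$.

Apply $H_j$ with a threshold $\varepsilon'<\varepsilon$ chosen below. If at most one point now has probability at least $\varepsilon$, we are done. Otherwise choose two such points $x,y$ with $f(x)<f(y)$. While both have probability at least $\varepsilon$, require each batch to consist of one $y$ and $N-1$ copies of $x$.

Each such batch has probability at least $\varepsilon^N$. By (2) and Lemma 1, with $v=x$, it moves $\eta$ by at most $C/\varepsilon$ and raises $\log(p(x)/p(y))$ by at least $c$. So the number of batches and the total displacement are bounded in terms of $\varepsilon$ alone. Choose $\varepsilon'$ so small that this displacement cannot raise a probability from below $\varepsilon'$ to $\varepsilon$. At the end, at most $j-1$ points have probability at least $\varepsilon$. ∎

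## B Proof of Theorem 1

### B.1 Sufficiency

**Lemma 3.** *Suppose that (a) $v$ is a regular local minimum, or (b) $X$ is a product of simplices. As $p_0(v)\to1$, with probability tending to one, $p_t$ converges to the point mass at a regular local minimum. On this event, in case (a), the mode is always $v$.*

*Proof.* Use coordinates in which the neighbours are the unit vectors, and write $\ell_i=\ell_{r_i}$. Every other point of $Y$ has coordinate sum at least $1+c$, hence level at least $(1+c)\lambda$. Call a step *clean* if it probes a neighbour $r_i$ with $\ell_i\le2\lambda$. By (3), a step is clean with probability $1-O(e^{-c\lambda})$.

Regularity gives $G_{ii}\asymp e^{-\ell_i}$, and $0\le G_{ij}\le Ce^{-\ell_i-\ell_j}$ for $i\ne j$. So $G=\Lambda+\Lambda E\Lambda$, where $\Lambda$ is the diagonal of $G$ and $E$ is bounded. For large $\lambda$,

$$G^{-1}=\Lambda^{-1}-E(I+\Lambda E)^{-1}=\Lambda^{-1}+O(1).$$

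By Lemma 1, a probe of $r_i$ changes $\ell_i$ by $b/G_{ii}+O(1)$, and each other $\ell_j$ by $O(1)$.

If $b>0$, the mode stays at $v$. If $b<0$, we are in case (b), and we take $r_i$ as the new reference point. Its neighbour levels are:

- $-\ell_i'$ in position $i$;
- $\ell_j'-\ell_i'$ for the other $j$ in the same factor;
- $\ell_j'$ for the remaining $j$.

For either sign, entry $i$ of the list of neighbour levels becomes at least $ce^\lambda$, and no entry falls by more than $C$.

In $D$ consecutive clean steps, either every entry is probed or one is probed twice. At a second probe, $2\lambda$ is at least that entry. Either way, $\lambda_{k+D}\ge ce^{\lambda_k}$. Summing the failure probabilities shows that all steps are clean with probability $1-O(e^{-c\lambda_0})$.

On this event, every change of mode decreases $f$, so the mode is eventually constant. Also $\lambda_k/k\to\infty$, whereas an entry that is no longer probed grows at most linearly. So every neighbour of the final mode is probed with $b>0$, and that mode is a local minimum. ∎

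### B.2 Pivots

The *greedy basis* $B^*=(x_1,\dots,x_D)$ is formed by taking $x_i$ to be a lowest point outside the span of $x_1,\dots,x_{i-1}$. Put $s_i=\ell_{x_i}$. If any basis is listed as $z_1,\dots,z_D$ in increasing order of level, then

$$\ell_{z_i}\ge s_i\quad\text{for all }i,\tag{4}$$

because $z_1,\dots,z_i$ cannot all lie in that span.

The next lemma concerns a sequence of trajectories of fixed length, and limits are taken along this sequence. A state is *separated* if $s_i=o(s_{i+1})$ for all $i<D$. A step is a *pivot* if it probes $x_1$ and

$$\ell'_{x_1}/s_D\to+\infty,\qquad \ell'_{x_i}=(1+o(1))s_i\quad(i\ge2).$$

**Lemma 4.** *Suppose all levels stay positive. After a pivot, $s_i'=(1+o(1))s_{i+1}$ for $i<D$, and $s_D'\asymp\ell'_{x_1}$. If $M_0=D+2^n(D+1)$ consecutive steps are pivots, then $v$ is a regular local minimum.*

*Proof.* Let $c_i(x)$ be the coordinates in $B^*$, and let $H=\{c_1=0\}$. If the last nonzero coordinate of $x\in Y\cap H$ is $c_j$, then $\ell_x\ge s_j$, and the pivot changes $\ell_x$ by $o(s_j)$. For $x\notin H$, we have $\ell_x'=(c_1(x)+o(1))\ell'_{x_1}$, so positivity forces $c_1(x)>0$. Before the step, $x_2,\dots,x_D$ is a greedy basis of $Y\cap H$. These facts prove the first claim.

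It follows that after $D$ pivots the state is separated, and it remains so under further pivots. In a separated state, the levels order the points lexicographically by $(c_D,\dots,c_1)$. After the pivot, they order them by $(c_1,c_D,\dots,c_2)$.

The new greedy basis is therefore $(x_2,\dots,x_D,z)$, where $c_1(z)$ is the least positive value of $c_1$ on $Y$. The absolute determinant is multiplied by $c_1(z)\le1$. If $c_1(z)=1$, then $z$ and $x_1$ compare in the same way before and after the step, so $z=x_1$. Thus each pivot does one of two things:

- it strictly decreases $|\det B^*|$;
- it rotates the basis cyclically, and $c_1$ takes values in $\{0\}\cup[1,\infty)$.

There are fewer than $2^n$ bases, so some $D$ consecutive pivots are rotations. Every coordinate serves as $c_1$ in one of them, so $v$ is regular. Every basis point is probed and its level rises, so by (2) it has a larger value of $f$ than $v$. ∎

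### B.3 Necessity

Let $v$ be stable. Choose a complete flag of faces of the cone generated by $Y$. Let $\psi_i$ be a linear functional that is nonnegative on the cone and vanishes there exactly on the chosen face of dimension $i-1$. Start from $\theta=\sum_{i=1}^DL^i\psi_i$ and let $L\to\infty$. Then $s_i\asymp L^i$, so

$$\text{the state is separated},\qquad s_1\to\infty,\qquad\log s_D=o(s_1).\tag{5}$$

While $\lambda>0$, each step probes the lowest point with probability at least $c$. By stability, for large $L$ there is a trajectory whose first $M_0$ steps all do so and keep all levels positive. By Lemma 4, it suffices to show that each such step is a pivot and preserves (5).

By Lemma 1, $\Delta\cdot x_1\asymp e^{s_1}$. Positivity forces $b>0$, so $\ell'_{x_1}\asymp e^{s_1}$.

Bases with $\theta\cdot(\sigma_B-\sigma_{B^*})\ge s_1$ contribute $O(1)$ to $\Delta$. List any other basis containing $x_1$ in increasing order as $z_1=x_1,z_2,\dots,z_D$. By (4) and separation,

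$$z_i=x_i+\alpha_ix_1,\qquad\alpha_i\ge0,\qquad\alpha:=\sum_i\alpha_i<1.$$

For this basis, $\pi_B\asymp e^{-\alpha s_1}$, and $u_{B,x_1}\cdot x_i=-\alpha_i\le0$ for $i\ge2$.

If some such basis had $\alpha_i>0$, then $\Delta\cdot x_i\le C-ce^{(1-\alpha)s_1}$. Since $\alpha$ ranges over a finite set, (5) would give $\ell'_{x_i}<0$. So all the $\alpha_i$ vanish, and $\ell'_{x_i}=s_i+O(1)$ for $i\ge2$. The step is a pivot, and the first part of Lemma 4 shows that (5) persists. ∎

## C Proof of Theorem 2

Assumption G is in force throughout. We first exclude accidental cancellations. We then show that a run which stays at $v$ must eventually perform many consecutive pivots.

### C.1 Absence of Cancellation

An *exponential sum* is a function $g(\theta)=\sum_{j=1}^sa_je^{\theta\cdot\sigma_j}$, with $s\ge1$, distinct $\sigma_j$ and nonzero real $a_j$.

**Lemma 5.** *(i) Given the past and the batch of a probe, $b$ has density at most $C$. (ii) For each exponential sum $g$, almost surely $g(\theta_k)\ne0$ for all $k$.*

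*Proof.* (i) This is immediate for random step sizes, and for centered weights with noisy values. For standardized weights, let $a$ be the observed value at $y$ minus the average of those at $v$. Let $V$ be the sum of squared deviations of the values at $v$. Then

$$|b|=\beta_t\frac{\sqrt{N-1}}N\left(1+\frac{NV}{(N-1)a^2}\right)^{-1/2}.$$

Here $|a|\asymp1$. The variable $V$ is the squared length of a vector in $\mathbb R^{N-2}$ which, jointly with $a$, has bounded density and bounded support. As $N-2\ge2$, the pair $(V,a)$ has bounded density. Hence so do $V/a^2$ and $b$.

(ii) The zero set of $g$ is null, which settles $k=0$. Given the past and the batch, $g(\theta_{k+1})=h(\beta_tw)$, where $h$ is an exponential sum on the hyperplane $\sum_iw_i=0$. By induction, $h(0)=g(\theta_k)\ne0$. Analyticity gives the claim if $\beta_t$ has a density, or if $w$ has a density on the hyperplane.

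In the remaining case, given $\beta_t$, the vector $\beta_tw$ has a density on a sphere about $0$. It suffices to show that $h$ does not vanish identically on it. Choose a great circle on whose plane the frequencies of $h$ stay distinct. On that circle, $h=\sum_j A_j\exp(\alpha_jz+\bar\alpha_j/z)$, with $|z|=1$ and distinct $\alpha_j\in\mathbb C$. Its analytic continuation is nonzero, since one term dominates as $z\to\infty$ along a generic ray. ∎

Part (i) implies, for all real $a,a'$,

$$\Pr\big(|a+ba'|<\delta(|a|+|a'|)\big)\le C\delta.\tag{6}$$

Indeed, for $\delta\le1/2$ the event requires $|a|\le C|a'|$, and then confines $b$ to an interval of length $C\delta$.

We also use the Turán–Nazarov inequality [11]. If $h(b)=\sum_{j=1}^sA_je^{\omega_jb}$ with real $\omega_j$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|h|\le e^{|I|\max_j|\omega_j|}\,(C|I|/|E|)^{s-1}\sup_E|h|.$$

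**Lemma 6.** *Let $g$ be an exponential sum and $Q_k=\exp(e^{k^2})$. Almost surely, if all but finitely many steps are probes, then for all large $k$,*

$$|g(\theta_k)|\ge Q_k^{-1}\max_j|a_j|e^{\theta_k\cdot\sigma_j}.$$

*Proof.* For each nonempty subsum of $g$ at $\theta_k$, divide its absolute value by that of its largest term. Let $\rho_k$ be the least of these ratios. By Lemma 5, $0<\rho_k\le1$.

Condition on the past and the batch of a probe. The new terms have the form $A_je^{\omega_jb}$, where the $A_j$ are the old terms. For small $\delta>0$, put $\Omega_r=\delta^{-2r-1}\log(2/\rho_k)$. For some $0\le r\le s^2$, no difference $|\omega_i-\omega_j|$ lies in $(\Omega_r,\Omega_{r+1}]$. The frequencies then form clusters of diameter at most $\Omega_r$, at mutual distance greater than $\Omega_{r+1}$.

For a subsum inside one cluster, factor out one of its exponentials. Apply the Turán–Nazarov inequality on an interval containing $0$ and the range of $b$. At $b=0$ the subsum is at least $\rho_k$ times its largest term. So, outside a set of measure $\delta$, it is at least $e^{-C_1\Omega_r}$ times its largest term, with $C_1$ independent of $\delta$.

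For two terms in different clusters, the logarithm of their absolute ratio is affine in $b$, with slope exceeding $\Omega_{r+1}$ in size. Outside a set of measure $2\delta$, the terms differ by a factor of at least $e^{\Omega_r/\delta}$.

In any subsum, isolate the cluster containing the largest term. With probability at least $1-C\delta$, we obtain

$$\rho_{k+1}\ge e^{-C_1\Omega_r}-se^{-\Omega_r/\delta}\ge\tfrac12e^{-C_1\Omega_r}.$$

Hence $\log(2/\rho_{k+1})\le\delta^{-C}\log(2/\rho_k)$. Taking $\delta=k^{-2}$ and applying Borel–Cantelli gives $\log(2/\rho_k)=O((k!)^C)=o(e^{k^2})$. ∎

### C.2 Growth of the Levels

For $\lambda>0$, call a step *good* if it probes a point with $\ell_y\le2\lambda$, and $|\ell_x'|\ge\sqrt{\ell_x}$ for every $x\in Y$. Put $\kappa=2^{-n-1}$.

**Lemma 7.** *Let $\lambda_0$ be large. As long as the steps are good and the levels stay positive,*

$$\lambda_{k+1}\ge\sqrt{\lambda_k},\qquad\lambda_{k+n}\ge\exp(\lambda_k^\kappa).\tag{7}$$

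*With probability tending to one as $\lambda_0\to\infty$, either this continues forever or the run reaches a state with $p(v)\le\exp(-\lambda_0^\kappa)$.*

*Proof.* The first inequality holds by definition. So, during $n$ consecutive steps starting at $k$, we have $\lambda\ge\mu:=\lambda_k^{2\kappa}$. By Lemma 1, a probe lifts the probed level to at least $ce^\mu$. Either all $n$ points are probed, or one is probed twice, at which moment $2\lambda$ is at least its level. In both cases,

$$\lambda_{k+n}\ge\tfrac12(ce^\mu)^{2\kappa}\ge e^{\sqrt\mu}.$$

By (3) and (6), a step fails to be good with probability at most $C/\sqrt\lambda$. By (7), these probabilities sum to $o(1)$. Finally, (7) keeps $\lambda\ge\lambda_0^{2\kappa}$, so a good step that makes a level negative makes it at most $-\lambda_0^\kappa$. ∎

Let $\mathcal E_v$ be the event that $\lambda_k\to\infty$ and all but finitely many steps are good.

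### C.3 Counting Scales

The next argument groups the levels by order of magnitude, in the spirit of layered least squares [14].

**Lemma 8.** *If $\Pr(\mathcal E_v)>0$, then $v$ is a regular local minimum.*

*Proof.* Define the finite sets

$$Z_0=\{0\}\cup\{y+\sigma_B-\sigma_{B'}:y\in Y,\ B,B'\text{ bases}\},\qquad Z=Z_0-Z_0.$$

Then $X\subset Z_0\subset Z$. Write $y_k$ for the point probed at step $k$, and $\Delta_k$ for the vector in (2). Fix an outcome in $\mathcal E_v$ with the following four properties, each of which holds almost surely on $\mathcal E_v$.

- The levels are distinct at every step, by Lemma 5(ii).
- Lemma 6 holds for each sum $\sum_B\det(B)^2(u_{B,y}\cdot\zeta)e^{-\theta\cdot\sigma_B}$ that is not identically zero, after merging equal frequencies. Here $y\in Y$ and $\zeta\in X-X$.
- For every $M$, infinitely many windows of $M$ consecutive steps probe the lowest point at each step. This follows from (3).
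- For all large $k$, all $j\le k$ and all $\zeta,\zeta'\in Z$,

$$|\theta_{k+1}\cdot\zeta-\theta_j\cdot\zeta'|\ge k^{-3}\big(|\theta_k\cdot\zeta-\theta_j\cdot\zeta'|+|\Delta_k\cdot\zeta|\big).\tag{8}$$

The last property follows from (6) and Borel–Cantelli.

Fix $M$ large in terms of $X$, and take such windows $[K,K+M]$ with $K\to\infty$. Indices below have fixed offsets from $K$. Put $Q=Q_{K+M}$. Pass to a subsequence on which all finite choices are constant and, for each pair $a,a'$ of the finitely many quantities compared below,

$$\frac{\log(1+|a|)-\log(1+|a'|)}{\log Q}$$

has a limit in $[-\infty,\infty]$. Write $a\ll a'$ if the limit is $-\infty$, $a\approx a'$ if it is finite, and $a\lesssim a'$ in either case.

Put $S_k=e^{\lambda_k}$ and $u_k=u_{B^*,y_k}$. We record three estimates.

First, (7) makes $\lambda_k$ exceed every tower of exponentials of fixed height in $k$, so $\lambda_k\gg1$. A good step has length $O(e^{2\lambda})$, so (7) also gives $\|\theta_j\|=O\big(j\exp(2\lambda_j^{2^n})\big)$. Applying the second inequality of (7) twice yields

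$$\|\theta_j\|\ll\lambda_k\qquad\text{for }k\ge j+2n.\tag{9}$$

Second, (8) with $\zeta'=0$ gives

$$\theta_{k+1}\cdot\zeta\approx|\theta_k\cdot\zeta|+|\Delta_k\cdot\zeta|\qquad(\zeta\in Z).\tag{10}$$

Third, Lemma 1 gives $\|\Delta_k\|\le CS_k$. Together with Lemma 6, it gives for each $\zeta\in X-X$

$$\Delta_k\cdot\zeta\approx e^{\theta_k\cdot\sigma}\ \text{ for some }\sigma\in Z_0,\qquad\Delta_k\cdot\zeta\approx S_k\ \text{ if }u_k\cdot\zeta\ne0.\tag{11}$$

For the last assertion, (4) and the distinctness of the levels make $B^*$ the unique minimizer of $\theta_k\cdot\sigma_B$. Its term is therefore not merged with any other.

**Part 1: removing ties.** Say that step $k$ *breaks a tie* if $\theta_k\cdot\zeta\lesssim1\ll\Delta_k\cdot\zeta$ for some $\zeta\in Z$. By (10), each $\zeta$ accounts for at most one such step in the window. Restrict to a subwindow of length at least $M/(|Z|+1)-1$ in which no tie is broken. We claim that there, for $x\in Y$,

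$$\Delta_k\cdot x\ll S_k\quad\text{if }u_k\cdot x=0,\tag{12}$$

$$\Delta_j\cdot x\not\approx S_k\quad\text{if }j\ne k.\tag{13}$$

To prove (12), let $B\ni y_k$ satisfy $\theta_k\cdot(\sigma_B-\sigma_{B^*})\lesssim1$. List it in increasing order as $z_1=y_k,z_2,\dots,z_D$. By (4), $\theta_k\cdot(z_i-x_i)\lesssim1$ for every $i$. No tie is broken, so (11) gives $u_k\cdot(z_i-x_i)=0$. Hence $u_{B,y_k}=u_k$, and this basis contributes nothing to $\Delta_k\cdot x$. Every other basis containing $y_k$ has $\pi_B\le Ce^{-Q}$. Lemma 1 now gives (12).

Suppose (13) fails. By (11), some $\sigma\in Z_0$ satisfies $\Delta_j\cdot x\approx e^{\theta_j\cdot\sigma}$, and so $\theta_j\cdot\sigma-\theta_k\cdot y_k\lesssim1$.

If $k<j$, apply (8) repeatedly between times $k$ and $j$. This gives $\theta_k\cdot(\sigma-y_k)\lesssim1$ and $\Delta_k\cdot\sigma\lesssim1$. Since $\Delta_k\cdot y_k\approx S_k$, step $k$ breaks a tie, a contradiction.

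If $j<k$, the same argument gives $\theta_j\cdot(y_k-\sigma)\lesssim1$ and $\Delta_j\cdot y_k\lesssim1$. From $\|\Delta_j\|\le CS_j$ we get $\theta_j\cdot\sigma\le\lambda_j+O(\log Q)$. As $y_j$ is lowest at time $j$, it follows that $0\le\theta_j\cdot(y_k-y_j)\lesssim1$. Since $\Delta_j\cdot y_j\approx S_j$, step $j$ breaks a tie. This proves (13).

**Part 2: only the lowest scale can disappear.** The *scales* at time $k$ are the $\approx$-classes of the levels. Take a scale other than the lowest, and let $z$ be its lowest point.

Let $W$ be the span of the points of level $\ll\ell_z$. It contains $y_k$. Let $\psi$ be the projection of $\theta_k$ onto $W^\perp$. The projection onto $W$ has norm $o(\ell_z)$. Hence $\psi\cdot x=0$ when $\ell_x<\ell_z$, and $\psi\cdot x=(1+o(1))\ell_x$ otherwise.

Put $\tilde\Delta=G^{-1}y_k=\Delta_k+O(1)$. The levels remain positive, so $b\ge c$ and $\tilde\Delta\cdot x\ge-C\ell_x$ for all $x\in Y$. Moreover,

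$$0=\psi\cdot y_k=\sum_{x\in Y}p(x)(\psi\cdot x)(\tilde\Delta\cdot x).$$

Isolating the term of $z$ gives

$$e^{-\ell_z}\ell_z\,(\tilde\Delta\cdot z)\le C\sum_{\ell_x\ge\ell_z}e^{-\ell_x}\ell_x^2\le Ce^{-\ell_z}\ell_z^2.$$

Thus $|\Delta_k\cdot z|\le C\ell_z$. By (10), the scale of $z$ is still present at time $k+1$.

**Part 3: the number of scales stabilizes.** Consider times at least $2n$ steps into the subwindow. By (9) and (10), each level $\ell_x$ at time $k$ is $\approx\Delta_j\cdot x$ for some earlier $j$ in the subwindow. By (13), $S_k$ is not a scale at time $k$. It is a scale at time $k+1$, namely that of $y_k$. Together with Part 2, this shows that the number of scales never decreases.

There are at most $n$ scales. So their number is constant on a further subwindow, whose length tends to infinity with $M$. In it, each step removes the lowest scale, adds $S_k$, and makes no other change to the set of scales. In particular, $\lambda_k\ll\lambda_{k+1}$ and $S_k\ll S_{k+1}$.

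By (9), after $2n$ more steps every scale at time $k$ is $S_j$ for some $j<k$ in this subwindow. All these scales are $\ll S_k$.

**Part 4: the remaining steps are pivots.** At such a step, the new level of $x_1=y_k$ is $\approx S_k\gg s_D$. Let $i\ge2$, and suppose $s_i\lesssim\Delta_k\cdot x_i$. By (10), $\Delta_k\cdot x_i$ is then a scale at time $k+1$, so $\Delta_k\cdot x_i\approx S_j$ for some $j\le k$. This contradicts (12) if $j=k$, and (13) if $j<k$.

Hence $\Delta_k\cdot x_i=o(s_i)$ for every $i\ge2$, and the step is a pivot. For $M$ large enough, there are $M_0$ consecutive pivots, and Lemma 4 applies. ∎

### C.4 Completion of the Proof

By Lemma 2 and Lévy's zero–one law, almost surely some $v$ has $\limsup_tp_t(v)=1$. Fix $v$ and $\varepsilon\in(0,1/2)$, and take $R,q$ from Lemma 2.

Start from a state with $\lambda$ sufficiently large. By Lemma 7, with probability at least $1/2$, either $\mathcal E_v$ occurs or $p(v)$ falls below $\exp(-\lambda^\kappa)$. In the latter case, with conditional probability at least $q$, some point then reaches probability above $1-\varepsilon$ after a displacement of at most $R$. For large $\lambda$, this point cannot be $v$.

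Let $U_T$ be the event that $\mathcal E_v$ occurs, or that $p_t(x)>1-\varepsilon$ for some $x\ne v$ and $t\ge T$. On $\{\limsup_tp_t(v)=1\}$, the conditional probability of $U_T$ given the past is at least $q/2$ infinitely often. By Lévy's law, $U_T$ holds almost surely on that event.

Let $T\to\infty$ and $\varepsilon\to0$ along countable sets. Since $X$ is finite, either $\mathcal E_v$ occurs or a second point has $\limsup_tp_t(x)=1$. On $\mathcal E_v$ we have $p_t\to\delta_v$. By Lemma 8, this event is null unless $v$ is a regular local minimum. ∎

## D Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Suppose $X$ is a product of simplices. By Lemmas 2 and 3, the probability of converging to a regular local minimum is bounded below by a positive constant, uniformly in the starting state. By the Markov property and Lévy's law, it equals one.

Otherwise, by [4], some vertex $v$ is not simple, and hence not regular. The linear objectives that take distinct values on $X$ and are minimized at $v$ form a nonempty open cone. A regular local minimum of a linear objective is its global minimum, because all the coordinates $c_i(x)$ are nonnegative. So these objectives have no regular local minimum, and Theorem 2 applies. ∎

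*Proof of Corollary 1.* In each family, affine symmetries act transitively on $X$. They are given by bit flips, permutations of the ground set, and row permutations, respectively. If one point were regular, the polytope would therefore be simple. Its faces would be simple too, and would be products of simplices by [4].

A product of simplices with eight vertices has dimension $3$, $4$ or $7$. One with six vertices has dimension $3$ or $5$. Each family has a face that gives a contradiction.

- For the Ising model, set all bits to zero except a vertex of the graph and two of its neighbours. This face has eight vertices and dimension $5$ or $6$.
- For $k$-subsets, one face is the octahedron of $2$-subsets of a $4$-set, which is not simple.
- For permutation matrices, the $3\times3$ case is a face with six vertices and dimension $4$.

No point is regular, so Theorem 2 gives the claim. ∎
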